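\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Timing in Attacker Engagement:\\ A Short Proof Without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender who detects an advanced persistent threat can eject the attacker at once, or can study him in honeypots while risking damage to normal systems. Pawlick, Nguyen, Colbert, and Zhu modeled this choice as an undiscounted Markov decision process. For an attacker who moves with a constant period, they used dynamic programming to obtain an optimal threshold policy, the threshold, and the value function. We give a short, self-contained proof of all three results under the conditions that their formulas already require: both types of system occur, and observation is worth more than it costs. The proof credits each run of consecutive honeypots to the normal system just before it. This bounds the reward of any policy by a sum that the threshold policy maximizes term by term. No Bellman equation or recursion is needed. We also find the exact infimum of the defender's value over the attacker's period, which was previously stated as an approximation.
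\end{abstract}

\section{Introduction}

An advanced persistent threat can spend a long time moving from one system to another inside a network. Each move may cause harm, but it may also expose the attacker's tools and goals. A defender who has placed honeypots in the network therefore has a reason to delay ejecting him.

\subsection{Honeynets and the Timing of Ejection}

Pawlick, Nguyen, Colbert, and Zhu \cite{pncz} asked how long the delay should be. In their model, honeypots yield information from a finite stock, and normal systems incur a running cost. Their main result \cite[Theorems 1--3]{pncz} solves the model when the attacker moves with a constant period. The defender should use honeypots until the stock is empty, and should tolerate normal systems as long as the stock is at least a threshold $\omega$. Both $\omega$ and the value function have closed forms.

\subsection{Runs of Honeypots}

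The one-stage rewards keep changing sign as the attacker moves between the two types of system, so they do not show when to stop. We regroup them. Each normal system is credited with the run of consecutive honeypots, possibly empty, that directly follows it. Its expected net worth is then an increasing function of the remaining stock. The stock never grows, so the worthwhile normal systems all come first, and the defender can accept exactly those.

\subsection{Contributions}

For a constant attacker period, and under the nondegeneracy conditions in Eq.~(\ref{eq:assume}), we do the following.
\begin{enumerate}
\item We prove one accounting inequality (Lemma~\ref{lem:account}), which holds for arbitrary waiting times and for randomized, history-dependent policies.
\item We deduce the threshold, value function, and optimal policy of \cite{pncz} (Theorems~\ref{thm:omega}--\ref{thm:policy}). The whole proof consists of Sections~\ref{sub:run}--\ref{sub:account} and Appendices~\ref{app:policy}--\ref{app:omega}.
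\item As a supplement, we compute the worst-case value over the attacker's period exactly (Theorem~\ref{thm:worst}).
\end{enumerate}

\subsection{Related Work}

The model and the statements of Theorems~\ref{thm:omega}--\ref{thm:policy} are due to \cite{pncz}, which contains the only earlier proof that we know. That proof bounds the value, reduces the action space in two lemmas, and solves the Bellman equation interval by interval in two regimes. It then extracts the threshold from the solution. Huang and Zhu \cite{hz} study a discounted semi-Markov model of engagement, also by dynamic programming.

Stopping when the expected increments turn negative for good is the \emph{monotone case} of Chow and Robbins \cite{cr}; see also \cite[Ch.~5]{ferguson}. Christensen and Irle treat that case by maximizing a sum of expected increments on each path \cite{ci1}, and they obtain monotone problems by passing to ladder times \cite{ci2}. Kleinberg, Waggoner, and Weyl \cite{kww} solve Pandora's box problem through an upper bound that does not depend on the policy, using the independence of a decision from what it reveals. We borrow these ideas but invoke none of the theorems. Our addition is the regrouping by runs, which handles the continuum of actions, locates the threshold, and proves optimality together.

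\section{Problem Formulation}

We recall the model of \cite{pncz} for a constant attacker period.

\subsection{States and Actions}

At stage $i=0,1,\ldots$, an attacker $A$ occupies a system of type $S^i$, either a honeypot $H$ or a normal system $N$. The \emph{residual utility} $U^i\ge0$ is the worth of what the defender $D$ can still learn about him. $D$ sees $(U^i,S^i)$ and picks a waiting time $T_D^i\geq0$. $A$ intends to move after a fixed time $T$.

\subsection{Rewards and Transitions}

The stage lasts for a time $t=\min(T,T_D^i)$. Write $\{x\}_+=\max(x,0)$. A normal system pays $D$ the amount $C_Nt$ and leaves $U^i$ unchanged. A honeypot pays
\[
\min(vt,U^i)+C_Ht
\]
and lowers the residual utility to $\{U^i-vt\}_+$. Here $v>0$, $C_N<0$, and $C_H\le0$.

If $T_D^i<T$, then $A$ is ejected to an absorbing state $L$, which pays nothing. Otherwise he moves on. Independently of the past, the next system is normal with probability $p$ and is a honeypot with probability $q=1-p$. Throughout, we assume\footnote{The formulas of \cite{pncz} need these conditions: they divide by $p$, $1-p$, and $v+C_H$, and they give negative values if $v+C_H<0$. The omitted parameter values are immediate. If $v+C_H\le0$, no stage has a positive reward and the value is $0$. Otherwise, in the notation of Eq.~(\ref{eq:notation}), the values at $(u,H)$ and $(u,N)$ are $\chi u$ and $\{\chi u+C_NT\}_+$ when $p=0$, and are $\chi\min(u,\delta)$ and $0$ when $p=1$.}
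\begin{equation}
T>0,\qquad 0<p<1,\qquad v+C_H>0.\label{eq:assume}
\end{equation}

\subsection{Infinite-Horizon Objective}

A policy $\theta$ chooses each $T_D^i$ from the history so far, possibly at random. This includes the stationary deterministic policies of \cite{pncz}. Let $\V_\theta(u,s)$ be its expected undiscounted total reward from the initial state $(u,s)$. The positive rewards sum to at most $u$, so this is well defined in $[-\infty,u]$. The \emph{value function} is $\V=\sup_\theta\V_\theta$.

\section{Analysis and Results}

We first compute the reward of one run of honeypots and prove the accounting inequality. We then state the three theorems. Set
\begin{equation}
\delta=vT,\qquad\chi=\frac{v+C_H}{v},\qquad c=\frac{-C_NT}{q},\label{eq:notation}
\end{equation}
and let $k[x]=\lfloor\{x\}_+/\delta\rfloor$, with $k[-\infty]=0$. In the notation of \cite{pncz}, $T=\bar T_A$, $\chi=\chi_H^D$, $\chi\delta=\delta_1^D$, and $c=\bar T_A\lambda_N^D$.

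\subsection{Reward of a Run}\label{sub:run}

Since $C_H\le0$ and $\chi>0$, a stay of length $t\le T$ in a honeypot with residual utility $u$ pays
\[
\min(vt,u)+C_Ht\le\chi\min(vt,u)\le\chi\min(\delta,u),
\]
with equality for $t=\min(T,u/v)$. Hence a run of $j$ consecutive honeypots, entered with residual utility $u$, pays at most $\chi\min(u,j\delta)$. It pays exactly this amount under the rule $T_D^i=U^i/v$, which ejects $A$ only when nothing is left to learn.

The length $K$ of a nonempty run satisfies $\Pr(K>j)=q^j$ for $j\ge0$. The mean reward of a run under this rule is therefore
\begin{align}
g(u)&\triangleq\chi\,\E\min(u,\delta K)=\chi\int_0^uq^{k[x]}\,dx\nonumber\\
&=\chi\bigl(u-\delta k[u]\bigr)q^{k[u]}+\frac{\chi\delta}{p}\bigl(1-q^{k[u]}\bigr).\label{eq:g}
\end{align}
The function $g$ is continuous and strictly increasing, with $g(0)=0$. Define $\omega>0$ by $g(\omega)=c$, and put $\omega=\infty$ if there is no solution. In both cases,
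\begin{equation}
g(u)\ge c\iff u\ge\omega.\label{eq:sign}
\end{equation}

\subsection{Accounting Inequality}\label{sub:account}

Fix an initial state $(u,s)$ with $s\in\{H,N\}$. Draw the attacker's whole itinerary $S^0=s,S^1,S^2,\ldots$ in advance, unseen by $D$, as if he were never ejected. Along it, put
\[
U^i=\bigl\{u-\delta\cdot\#\{j<i:S^j=H\}\bigr\}_+.
\]
Until ejection, $(U^i,S^i)$ is the true state. This sequence does not depend on the policy, and $U^i$ is nonincreasing.

Let $I^i=1$ if $S^i=N$ and $A$ is not ejected at or before stage $i$, and let $I^i=0$ otherwise. Lemma~\ref{lem:account} bounds the reward of a policy in terms of these indicators.

\begin{lem}\label{lem:account}
(Accounting Inequality) Under Eq.~(\ref{eq:assume}), every policy satisfies
\[
\V_\theta(u,s)\le\one\{s=H\}\,g(u)+q\sum_{i\ge0}\E\bigl[I^i\bigl(g(U^i)-c\bigr)\bigr].
\]
Equality holds if $\theta$ waits $U^i/v$ in honeypots and either $0$ or $T$ in normal systems.
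\end{lem}

\begin{IEEEproof}
Let $K^i$ be the number of consecutive honeypots from stage $i$ onward, so that $K^i=0$ if $S^i=N$. Every maximal run either opens the itinerary or directly follows a normal stage $i$. In the second case, $A$ enters it exactly when $I^i=1$. A normal stage pays $C_NT$ if $I^i=1$, and at most $0$ otherwise. So, on every path, the total reward is at most
\[
\chi\min(u,\delta K^0)+\sum_{i\ge0}I^i\bigl(C_NT+\chi\min(U^i,\delta K^{i+1})\bigr),
\]
with equality for the policies described.

The first term has mean $\one\{s=H\}g(u)$. The length $K^{i+1}$ depends only on the systems after stage $i$, so it is independent of $(I^i,U^i)$. It is zero with probability $p$, and otherwise it is distributed as $K$. Thus term $i$ of the sum has mean
\[
\E\bigl[I^i\bigl(C_NT+qg(U^i)\bigr)\bigr]=q\,\E\bigl[I^i\bigl(g(U^i)-c\bigr)\bigr].
\]
We may take means term by term, because the costs all have one sign and the gains are nonnegative with total at most $\chi u$.
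\end{IEEEproof}

\subsection{Threshold and Value Function}

Theorem~\ref{thm:omega} solves the equation $g(\omega)=c$. It uses the constant
\[
a\triangleq1+\frac{pC_N}{q(v+C_H)}=1-\frac{pc}{\chi\delta}.
\]

\begin{thm}\label{thm:omega}
(Threshold) Assume Eq.~(\ref{eq:assume}). If $a\le0$, then $\omega=\infty$. If $a>0$, then $k[\omega]=\lfloor\log_qa\rfloor$ and
\[
\omega=\delta\left(k[\omega]+\frac{-C_N/q}{(v+C_H)\,q^{k[\omega]}}-\frac{1-q^{k[\omega]}}{p\,q^{k[\omega]}}\right).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:omega}.
\end{IEEEproof}

Theorem~\ref{thm:value} gives the value at every state.

\begin{thm}\label{thm:value}
(Value Function) Assume Eq.~(\ref{eq:assume}). For all $u\ge0$, we have $\V(u,L)=0$,
\[
\V(u,H)=f(u),\qquad\V(u,N)=\{f(u)-c\}_+,
\]
where, with $m=k[u-\omega]$,
\begin{multline*}
f(u)\triangleq\chi\bigl(u-\delta k[u]\bigr)q^{k[u]-m}\\
+\frac{\chi\delta}{p}\bigl(1-q^{k[u]-m}\bigr)+m(\chi\delta-pc).
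\end{multline*}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:policy}.
\end{IEEEproof}

\begin{rem}
The function $f$ is the $f^D$ of \cite{pncz}. Its last term is the net reward of $m$ honeypots, each taken with the normal systems that follow it. The other two terms are the reward $g(u-m\delta)$ of one final run.
\end{rem}

\subsection{Optimal Policy}

Theorem~\ref{thm:policy} identifies a policy that attains this value.

\begin{thm}\label{thm:policy}
(Optimal Policy) Under Eq.~(\ref{eq:assume}), the stationary policy
\[
\theta^*(u,s)=\begin{cases}
u/v,&s=H,\\
T,&s=N\text{ and }u\ge\omega,\\
0,&s=N\text{ and }u<\omega
\end{cases}
\]
is optimal from every initial state, among all policies.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:policy}.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:value} gives $\V(u,N)=0$ for $u\le\omega$. For $u>\omega$, the term $i=0$ of Eq.~(\ref{eq:bound}) gives $\V(u,N)>0$. Thus $\omega$ is the threshold defined in \cite[Lemma 3]{pncz}. The ``trivial case'' of that paper, in which normal systems are never worth tolerating, is $\omega\ge U^0$. It needs no separate argument here.
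\end{rem}

\section{Robustness Evaluation}

Following \cite{pncz}, suppose that $A$ chooses $T$ and that $D$ responds optimally. For a fixed $U^0>0$ and a random initial system, $D$ obtains
\[
\bar\V(T)=p\V(U^0,N)+q\V(U^0,H).
\]
Theorem~\ref{thm:worst} shows that no period is worse for $D$ than the two extremes.

\begin{thm}\label{thm:worst}
(Worst-Case Value) Let $0<p<1$ and $v+C_H>0$. Then $\bar\V(T)\to\chi U^0\{a\}_+$ as $T\to0$. Also, $\bar\V(T)=\chi U^0q$ whenever $U^0\le\min(\delta,\omega)$, which holds for all large $T$. Finally,
\[
\inf_{T>0}\bar\V(T)=\chi U^0\min\bigl(\{a\}_+,q\bigr).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:worst}.
\end{IEEEproof}

\begin{rem}
Since $\chi a=1+(C_H+C_Np/q)/v$, the two extreme values are those of \cite[Theorem 4]{pncz}, except for the positive part, which is needed when $a<0$. In \cite[Corollary 1]{pncz} their minimum is given as an approximation, because a lower value at some intermediate $T$ was not ruled out. Theorem~\ref{thm:worst} rules it out.
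\end{rem}

\section{Discussion of Results}

Tolerating one normal stage costs $qc$, and with probability $q$ it opens a run worth $g(U^i)$. The optimal policy compares these two numbers and nothing else. The threshold can therefore be found before the value function, which then follows from counting the stages that the policy allows. The argument relies on independent system types and a constant period, as does the solution in \cite{pncz}. We make no claim about structured networks or varying periods.

\appendices

\section{Proof of Optimal Policy and Value Function}\label{app:policy}

\subsection{Optimality of $\theta^*$}

For any policy, $I^i\le\one\{S^i=N\}$. Lemma~\ref{lem:account} thus gives
\begin{multline}
\V_\theta(u,s)\le\one\{s=H\}\,g(u)\\
+q\sum_{i\ge0}\E\bigl[\one\{S^i=N\}\{g(U^i)-c\}_+\bigr],\label{eq:bound}
\end{multline}
and the right side does not depend on $\theta$.

The policy $\theta^*$ ejects at a stage $j$ only if $U^{j+1}<\omega$: in a honeypot $U^{j+1}=0$, and in a normal system $U^{j+1}=U^j<\omega$. As $U^i$ is nonincreasing, $A$ reaches every stage with $U^i\ge\omega$. Hence $I^i=\one\{S^i=N,\,U^i\ge\omega\}$ under $\theta^*$. By Eq.~(\ref{eq:sign}) and the equality case of Lemma~\ref{lem:account}, $\theta^*$ attains the bound (\ref{eq:bound}). This proves Theorem~\ref{thm:policy}.

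\subsection{Reward of $\theta^*$}

A nonempty stretch of normal systems has mean length $1/q$, so crossing it costs $c$ on average. Such a stretch follows a given honeypot with probability $p$.

Start from $(u,H)$, and let $m=k[u-\omega]$. For $1\le j\le m$, $A$ leaves the $j$th honeypot with residual utility $u-j\delta\ge\omega$. So he completes $m$ honeypots and the stretches after them, for a mean reward of $m(\chi\delta-pc)$. He then enters a honeypot with residual utility $u-m\delta<\omega+\delta$. Any later normal system triggers ejection, so $D$ collects just this run. Therefore
\begin{equation}
\V(u,H)=m(\chi\delta-pc)+g(u-m\delta).\label{eq:f}
\end{equation}
By Eq.~(\ref{eq:g}) and $k[u-m\delta]=k[u]-m$, this is $f(u)$.

Now start from $(u,N)$. If $u<\omega$, the reward is $0$, and $f(u)=g(u)<c$. If $u\ge\omega$, then $A$ crosses one stretch and arrives at $(u,H)$, so the reward is $f(u)-c$. This is nonnegative, because $\theta^*$ is at least as good as immediate ejection. This proves Theorem~\ref{thm:value}.

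\section{Derivation of the Threshold}\label{app:omega}

By Eq.~(\ref{eq:g}), $g$ increases strictly toward $\chi\delta/p$, while $c=(1-a)\chi\delta/p$. So $\omega$ is finite exactly when $a>0$. In that case, for integers $j\ge0$,
\[
j\delta\le\omega\iff\frac{\chi\delta}{p}(1-q^j)\le c\iff q^j\ge a.
\]
The largest such $j$ is $k[\omega]=\lfloor\log_qa\rfloor$. With $k[\omega]$ known, Eq.~(\ref{eq:g}) makes $g(\omega)=c$ a linear equation, whose solution is
\[
\frac{\omega}{\delta}=k[\omega]+q^{-k[\omega]}\left(\frac{c}{\chi\delta}-\frac{1-q^{k[\omega]}}{p}\right).
\]
Since $c/(\chi\delta)=(-C_N/q)/(v+C_H)$, this proves Theorem~\ref{thm:omega}.

\section{Derivation of the Worst-Case Value}\label{app:worst}

Write $u=U^0$. Note that $\chi\delta-pc=\chi a\delta$, and that neither $a$ nor $\omega/\delta$ depends on $T$.

\subsection{Extreme Periods}

By Theorem~\ref{thm:value} and Eq.~(\ref{eq:f}), $\bar\V(T)$ differs from $\chi am\delta$ by at most $c+\chi\delta/p$, which vanishes as $T\to0$. If $a>0$, then $m\delta\to u$. If $a\le0$, then $m=0$. This gives the limit $\chi u\{a\}_+$.

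If $u\le\min(\delta,\omega)$, then $f(u)=g(u)=\chi u\le c$. So $\V(u,N)=0$ and $\bar\V(T)=\chi uq$.

\subsection{Lower Bound for Every Period}

Write $u=n\delta+r$, with $n=k[u]$ and $0\le r<\delta$. Let $D$ allow $A$ to move freely until he has completed $n$ honeypots. In the next system, $D$ ejects him after a time $r/v$ if it is a honeypot, and at once otherwise. The normal systems before each of the $n$ honeypots cost $pc$ on average. Hence
\begin{align*}
\bar\V(T)&\ge n(\chi\delta-pc)+q\chi r\\
&=\chi(an\delta+qr)\ge\chi u\min(a,q).
\end{align*}
Also $\bar\V(T)\ge0$, so $\bar\V(T)\ge\chi u\min(\{a\}_+,q)$. The extreme periods show that this bound is the infimum, which proves Theorem~\ref{thm:worst}.

\end{document}
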